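# Implicit Bias of Mini-batch Adam in a Random Basis: A Sharp Limit on the Euclidean Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Baek, Song and Yun (2026) showed that per-sample Adam converges to the $\ell_2$-max-margin classifier on data whose coordinates have equal magnitudes. We determine how far this Euclidean bias extends to arbitrary separable data written in a random basis of high dimension. In such a basis every $\ell_p$-max-margin rule, and hence full-batch Adam, returns the $\ell_2$-max-margin classifier of the original data. Mini-batch Adam can fail to do so, already with two batches. With $m$ batches per epoch and $\beta_2$ near one, its worst-case fraction of the optimal $\ell_2$-margin is
$$(1+o(1))\sqrt{8/\ln m}\qquad(m\to\infty).$$
We prove that Adam attains this fraction on every dataset, without assuming that its loss or its direction converges. We construct matching examples for every batch size, on which Adam ends up almost orthogonal to the max-margin classifier. The cause is that in a random basis Adam's diagonal preconditioner acts as a full matrix, which damps the top eigendirection of the empirical Fisher matrix by a logarithmic factor.

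## 1 Introduction

On linearly separable data, many classifiers drive the logistic loss to zero, and the *implicit bias* of the optimizer chooses among them. Gradient descent chooses the $\ell_2$-max-margin direction (Soudry et al., 2018), and so does SGD (Nacson et al., 2019). Full-batch Adam (Kingma & Ba, 2015) maximizes the $\ell_\infty$-margin (Zhang et al., 2024).

Baek et al. (2026) discovered that batching changes the bias of Adam. On Scaled Rademacher data, where the entries of each example have equal magnitude, per-sample Adam converges to the $\ell_2$-max-margin direction whenever the loss tends to zero (their Theorem 3.3). Their Gaussian experiments also land closer to the $\ell_2$ solution than to the $\ell_\infty$ one. For general data they study a proxy for $\beta_2\to1$, assume that it converges in direction, and describe the limit by a fixed-point equation (their Theorem 4.8). That description does not say how far the limit can be from the $\ell_2$ solution.

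These findings suggest that per-sample Adam is a Euclidean method whenever no coordinate is special. Any dataset can be put in that position by writing it in a random basis of a larger space. This preserves its Euclidean geometry, and it makes the predictions of even full-batch Adam Euclidean.

*Does mini-batch Adam maximize the $\ell_2$-margin once the basis is random?*

It does not, and we find the size of the worst failure, including the leading constant. All results concern the discrete Adam iterates with momentum.

- In a random basis, Adam follows a rotation-equivariant full-matrix method, namely a mixture of damped natural-gradient steps (Section 2).
- For every $m\ge2$, a point that is not a support vector can keep Adam away from the max-margin direction forever. For large $m$, the margin ratio and the cosine similarity both drop to $(1+o(1))\sqrt{8/\ln m}$ (Section 3).
- No dataset is worse. The ratio is always at least $(1-o(1))\sqrt{8/\ln m}$, however ill-conditioned the data are (Section 4).
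- The same gap occurs from zero initialization, and on an open set of linearly independent datasets (Section 5).

## 2 How Does Adam Act in a Random Basis?

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $u[k]$ for the $k$-th entry of $u$, and $e_1,e_2,\dots$ for the standard basis. We set $\ln^+=\max\{\ln,0\}$ and $0/0=0$. The letter $C$ denotes an absolute constant.

**Problem Settings.** The data are $z_0,\dots,z_{N-1}\in\mathbb R^n$, with the labels absorbed, and $R=\max_i\|z_i\|$. We assume that
$$\gamma=\max_{\|u\|\le1}\min_i\langle u,z_i\rangle>0,$$
and call the maximizer $\hat u$. Then $\gamma\hat u$ is the point of least norm in the convex hull of the data.

The optimizer sees $x_i=Gz_i$, where $G\in\mathbb R^{d\times n}$ has independent rows $\xi_1,\dots,\xi_d\sim\mathcal N(0,I_n)$. It minimizes $\mathcal L=\frac1N\sum_i\ell(\langle w,x_i\rangle)$, where $\ell(x)$ is $e^{-x}$ or $\ln(1+e^{-x})$. Since $\langle w,Gz\rangle=\langle G^\top w,z\rangle$, the learned classifier is $u=G^\top w$, on training and test inputs alike. We measure it by the margin ratio
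$$\Gamma(u)=\frac{\min_i\langle u,z_i\rangle}{\gamma\|u\|}.$$
Because $\gamma\hat u$ is a convex combination of the data, $\Gamma(u)\le\cos(u,\hat u)$.

**Algorithm.** The data are split into fixed batches $B_0,\dots,B_{m-1}$ of size $b=N/m$. Each epoch visits every batch once, in any order, and $j_t$ is the batch used at step $t$. For $b=1$ this covers incremental Adam and random reshuffling. Let $\mathbf g_t$ be the average gradient over $B_{j_t}$ at $w_t$. Starting from $\mathbf m_{-1}=\mathbf v_{-1}=0$, Adam sets
$$\mathbf m_t=\beta_1\mathbf m_{t-1}+(1-\beta_1)\mathbf g_t,\qquad \mathbf v_t=\beta_2\mathbf v_{t-1}+(1-\beta_2)\mathbf g_t^2,\qquad w_{t+1}=w_t-\eta_t\frac{\mathbf m_t}{\sqrt{\mathbf v_t}}.$$
As in Baek et al. (2026), there is no stability constant and $0\le\beta_1\le\beta_2<1$. A *schedule* is $\eta_t=\eta(t+2)^{-a}$ with $\eta>0$ and $a\in(0,1]$. We put $\alpha=\sqrt{(1-\beta_1)/(1-\beta_2)}$.

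**Definition 2.1.** Fix a dataset and its batches. A statement holds *in the wide regime* if there is $\beta^*<1$ with the following property. For all $\beta_2\in(\beta^*,1)$ and $\beta_1\le\beta_2$, with probability tending to one as $d\to\infty$, the statement holds for all batch orders.

Our baseline is a standard consequence of Gaussian embeddings of Dvoretzky type. The proofs for this section are in Appendix A.

**Proposition 2.2.** *Fix $p\in[1,\infty]$ and $\delta\in(0,1)$, and let $\gamma_p=\max_{\|w\|_p\le1}\min_i\langle w,x_i\rangle$. With probability tending to one as $d\to\infty$, every separating $w$ satisfies*
$$\Gamma(G^\top w)\ge(1-\delta)\,\frac{\min_i\langle w,x_i\rangle}{\gamma_p\|w\|_p}.$$

So every method that nearly maximizes an $\ell_p$-margin learns nearly $\hat u$. This includes SGD, full-batch Adam, and Signum with large momentum (Baek et al., 2026, Theorem 5.1).

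**An Exact Reduction.** We have $\mathbf g_t=-G\phi_t$, where $\phi_t=\frac1b\sum_{i\in B_{j_t}}|\ell'(\langle u_t,z_i\rangle)|z_i$. Let $\mu_t$ be the $\beta_1$-moving average of $\phi_t$, and let $V_t$ be the $\beta_2$-moving average of $\phi_t\phi_t^\top$. Then $\mathbf m_t[k]=-\langle\xi_k,\mu_t\rangle$ and $\mathbf v_t[k]=\xi_k^\top V_t\xi_k$, so
$$u_{t+1}=u_t+\eta_td\,F_G(\mu_t,V_t),\qquad F_G(\mu,V)=\frac1d\sum_{k=1}^d\frac{\xi_k\langle\xi_k,\mu\rangle}{\sqrt{\xi_k^\top V\xi_k}}.\tag{1}$$
Jensen's inequality and $\beta_1\le\beta_2$ place $(\mu_t,V_t)$ in the set
$$\mathcal D_\alpha=\{(\mu,V):V\ne0,\ \mu\mu^\top\preceq\alpha^2V\}.$$
Let $F=\mathbb EF_G$ and $\operatorname{err}(G)=\sup_{\mathcal D_1}\|F_G-F\|$.

**Lemma 2.3.** $\mathbb E\operatorname{err}(G)\le C\sqrt{n^3/d}$.

For a probability vector $c$ on the data, define
$$h_j=\sum_{i\in B_j}c_iz_i,\qquad g=\sum_jh_j,\qquad \Sigma=\sum_jh_jh_j^\top,\qquad f=F(g,\Sigma).$$
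Multiplying all $h_j$ by one positive number does not change $f$. We write $f(u)$ for the value at $c_i\propto|\ell'(\langle u,z_i\rangle)|$.

**Proposition 2.4.** *Let $\varepsilon\in(0,1)$, $1-\beta_2\le\varepsilon/(8m^2)$ and $\operatorname{err}(G)\le\varepsilon/(4\alpha\sqrt m)$. Then $\|u_{t+1}-u_t\|\le d(\alpha+1)\eta_t$ for all $t$. Moreover, there are an integer $T$ and a multiple $t_0$ of $T$ such that every multiple $t\ge t_0$ of $T$ satisfies*
$$\|u_{t+T}-u_t-\bar\eta_tf(u_t)\|\le\varepsilon\bar\eta_t,\qquad \bar\eta_t=\eta_tdT/\sqrt m.$$
*The same $T$ and $t_0$ work for every initialization, every batch order and every smaller $\eta$.*

The Adam iterates are analyzed only through this proposition, which uses $G$ only through $\operatorname{err}(G)$. Our conclusions about $u_t$ therefore also hold in the wide regime if the data are padded with zeros and rotated uniformly at random (Appendix A.2).

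**One Batch versus Several.** If $\Sigma$ has rank one, as it does for $m=1$, then $f=\sqrt{2/\pi}\,g/\sqrt{\operatorname{tr}\Sigma}$ is a rescaled negative gradient. Otherwise $f=Pg$ for the following matrix.

**Lemma 2.5.** *Let $\Sigma$ have rank at least two and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. For $\xi\sim\mathcal N(0,I_n)$,*
$$P:=\mathbb E\frac{\xi\xi^\top}{\sqrt{\xi^\top\Sigma\xi}}=\int_0^\infty(I+2s\Sigma)^{-1}\nu(ds),\qquad \nu(ds)=\frac{ds}{\sqrt{\pi s\det(I+2s\Sigma)}}.\tag{2}$$
*Let $p_1,\dots,p_n$ be the corresponding eigenvalues of $P$, and let $p_*$ be the total mass of $\nu$. Put $L=p_*/p_1$ and $\theta=\sqrt{(\lambda_2+\dots+\lambda_n)/\lambda_1}$. Then:*

*(a) $\frac1{2\sqrt{\operatorname{tr}\Sigma}}\le p_1\le\dots\le p_n\le p_*$, and $p_2\ge p_*/2$.*

*(b) $L\le5+\ln^+(1/\theta)$.*

*(c) If $n=2$, then $p_2/p_1=L-1$ and $L\ge\ln(1/\theta)$.*

Up to scale, $\Sigma$ is the empirical Fisher matrix of the batch gradients, so (2) describes a mixture of damped natural-gradient steps. By (a), only the top eigendirection can be slowed by more than a factor of two. By (b) and (c), the slowdown is logarithmic in how strongly that direction dominates.

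## 3 Warmup: Two Points

**Definition 3.1.** A *two-point dataset* is given by linearly independent $\zeta_0,\zeta_1\in\mathbb R^2$ of norm at most one. The batch $B_0$ consists of copies of the rare point $\zeta_0$. The other $K=m-1$ batches consist of copies of the frequent point $\zeta_1$. The total weight of $\zeta_1$ relative to $\zeta_0$ is
$$r(u)=K\,\frac{|\ell'(\langle u,\zeta_1\rangle)|}{|\ell'(\langle u,\zeta_0\rangle)|}.$$

In our examples $\langle\zeta_0,\zeta_1\rangle>\|\zeta_1\|^2$. Hence $\hat u=\zeta_1/\|\zeta_1\|$, and $\zeta_0$ is not a support vector.

**Proposition 3.2.** *For every $m\ge2$ and $b\ge1$, there are a two-point dataset and a constant $\rho<1$ with the following property. In the wide regime, for every schedule, $\limsup_t\cos(u_t,\hat u)\le\rho$ on a nonempty open set of initializations.*

Thus per-sample Adam can miss $\hat u$ on a training set of two examples. With many batches it can miss by almost a right angle. For large $K$, set
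$$q=(2\ln K-16\ln\ln K)^{-1/2},\qquad \zeta_0=(1,0),\qquad \zeta_1=(\tfrac12,q).\tag{3}$$

**Theorem 3.3.** *Let $m$ be sufficiently large, let $b\ge1$, and take the two-point dataset (3). In the wide regime, for every schedule there is $r_0>0$ such that every initialization with $r(u_0)<r_0$ gives $\mathcal L(w_t)\to0$ and*
$$\limsup_{t\to\infty}\Gamma(u_t)\le\limsup_{t\to\infty}\cos(u_t,\hat u)\le4q=(1+o(1))\sqrt{\frac8{\ln m}}.$$
*For small $\eta$, one can take $r_0=1$.*

For the exponential loss, these initializations form a half-space. By Proposition 2.2, for each fixed $p\in[1,\infty]$ the iterates $w_t$ also attain at most a $(1+o(1))\sqrt{8/\ln m}$ fraction of the optimal $\ell_p$-margin.

The mechanism is as follows. Up to scale,
$$g=\zeta_0+r\zeta_1,\qquad \Sigma=\zeta_0\zeta_0^\top+\frac{r^2}K\zeta_1\zeta_1^\top.$$
When $r\approx\ln K$, the frequent point dominates $g$. Its weight is spread over $K$ batches, so the rare point dominates $\Sigma$. Motion along $\zeta_0$ is then slowed by a factor of about $\frac12\ln K$. As a result, the margin of $\zeta_0$ cannot overtake that of $\zeta_1$, and $\zeta_0$ keeps its weight. Appendix B contains the proofs.

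## 4 Generalization: Arbitrary Separable Data

Define $\rho_1=1$ and, for $m\ge2$,
$$L_m=\tfrac12\ln m+\ln(1+\ln m)+9,\qquad \rho_m=\frac{2\sqrt{L_m}}{1+L_m}.$$

**Lemma 4.1.** *For every dataset split into $m$ batches and every probability vector $c$,*
$$\langle g,f\rangle\ge\rho_m\gamma\|f\|.$$

Kantorovich's inequality would give this at once if $P$ had condition number at most $L_m$. However, the condition number is unbounded even for $m=2$, as two nearly opposite examples show. We prove that damping beyond $L_m$ is harmless. In that range, either $g$ lies almost along the top eigenvector, or the batch gradients almost cancel in that direction. In the second case, a mild reweighting of the batches cancels them exactly, which shows that the undamped part of $g$ has norm at least $3\gamma/4$.

**Theorem 4.2.** *Let $\delta\in(0,\rho_m)$ and $1-\beta_2\le\delta\gamma/(32Rm^2)$. With probability at least*
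$$1-\frac{C\alpha R}{\delta\gamma}\sqrt{\frac{mn^3}d},$$
*every initialization, schedule and batch order gives*
$$\mathcal L(w_t)\to0\qquad\text{and}\qquad\liminf_{t\to\infty}\Gamma(u_t)\ge\rho_m-\delta.$$

The proofs are in Appendix C. Numerically, $\rho_m>0.43$ for all $m\le10^6$.

Call $\rho$ *attainable with $m$ batches* if, for every separable dataset split into $m$ batches, in the wide regime, $\liminf_t\Gamma(u_t)\ge\rho$ for all initializations and schedules. Let $\rho^*(m)$ be the supremum of the attainable values. Proposition 3.2 and Theorems 3.3 and 4.2 combine to give our main conclusion.

**Corollary 4.3.** *We have $\rho^*(m)=1$ if and only if $m=1$, and*
$$\rho^*(m)=\left(1+O\Big(\frac{\ln\ln m}{\ln m}\Big)\right)\sqrt{\frac8{\ln m}}.$$
*Both statements remain true if the batch size is fixed to any value $b$, or if $\Gamma$ is replaced by the cosine similarity with $\hat u$.*

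## 5 The Gap Survives Zero Initialization and Generic Data

Theorem 3.3 starts Adam inside a trap, and it repeats a point. Each of these features can be removed. In this section $\ell$ is the exponential loss, $K$ is sufficiently large, and $q$ is given by (3).

**Theorem 5.1.** *There is a planar dataset of size $N=\exp((5+o(1))\ln^2K)$ with the following property. In the wide regime, for small $\eta$, Adam started at $w_0=0$ satisfies $\limsup_t\cos(u_t,\hat u)\le4q$ under each of two batchings:*

*(a) a split into $m=K+1$ batches, for which $4q=(1+o(1))\sqrt{8/\ln m}$;*

*(b) batch size one, for which $4q\le5(\ln N)^{-1/4}$.*

The construction adds many copies of a third point, which steers Adam into the trap.

**Theorem 5.2.** *Let $b=1$ and $N=m=K+1$. There is a nonempty open set of linearly independent datasets in $\mathbb R^{K+2}$, each with the following property. In the wide regime, for small $\eta$, $\limsup_t\cos(u_t,\hat u)\le4q$ on a nonempty open set of initializations.*

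So the sharp rate persists under the linear independence condition of Baek et al. (2026, Assumption 4.7). Appendix D proves both theorems.

## 6 Related Work

**Implicit Bias with Mini-batches.** The closest work is Baek et al. (2026). For $b=1$, our drift $f$ is the wide limit of their proxy. Proposition 2.4 adapts their idea of freezing the weights over an epoch, which in turn builds on Zhang et al. (2024). Kim et al. (2026) extend the proxy to multiclass random reshuffling and compare its accuracy with that of row normalization on Gaussian mixtures. Li et al. (2026) prove approximate margin maximization for mini-batch steepest descent with momentum. Gronich & Vardi (2026) obtain initialization-dependent limits for full-batch Adam on deep networks, caused by slowly decaying learning rates. None of these works determines the worst-case margin of mini-batch Adam in a random basis. Our passage from Lemma 4.1 to a margin bound is the standard argument of Gunasekar et al. (2018).

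**Rotations and Wide Limits.** Xie et al. (2025) and Zhang et al. (2025) observe that random rotations slow Adam down, and DePavia et al. (2025) study how rotations change its implicit bias. The Gaussian average $F$ is an instance of the nonlinear kernel limits of Yang & Littwin (2023), who treat a fixed number of steps and smooth update rules. Lemma 2.3 covers the whole trajectory, with no stability constant. Integral formulas like (2) are known for the spatial sign covariance matrix (Dürre et al., 2016).

## 7 Discussion and Future Work

Full-batch Adam departs from Euclidean geometry because it prefers a basis, and a random basis removes the effect on its predictions. Mini-batch Adam has a second source of bias, which survives rotation: its second moment records how the gradient is divided among the batches. Corollary 4.3 gives the worst-case cost of this second source.

**Limitations.** The thresholds on $\beta_2$ and $d$ depend on the data. Batches may be reordered but not redrawn, so sampling with replacement is not covered. Theorem 4.2 concerns the classifier $G^\top w$ and says nothing about the component of $w$ in the kernel of $G^\top$. The example (3) is asymptotic and needs very large $m$. Finally, if batch size one, zero initialization and small steps are imposed together, our bounds have orders $(\ln N)^{-1/2}$ and $(\ln N)^{-1/4}$. The correct exponent in that case is open.

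# Appendix

## A Missing Proofs in Section 2

We use three elementary facts.

1. The map $F$ is linear in $\mu$ and invariant under $(\mu,V)\mapsto(\lambda\mu,\lambda^2V)$ for $\lambda>0$.
2. For bounded $\varphi$ we have $\|\mathbb E[\xi\varphi(\xi)]\|\le\sup|\varphi|$. Hence $\|F\|\le\alpha$ on $\mathcal D_\alpha$.
3. The map $F$ is continuous on $\mathcal D_\alpha$, by dominated convergence, because $\xi^\top V\xi>0$ almost surely.

By Cauchy–Schwarz, $(g,\Sigma)\in\mathcal D_{\sqrt m}$. So $\|f\|\le\sqrt m$, and $f$ is continuous in the data and in $c$ on the closed simplex.

### A.1 Proof of Proposition 2.2

Let $p'$ be the dual exponent. For a unit vector $z$, the vector $Gz$ is standard Gaussian in $\mathbb R^d$. Hence $\|Gz\|_{p'}$, divided by a deterministic scale, tends to one in probability. This is the law of large numbers for $p'<\infty$ and the asymptotics of Gaussian maxima for $p'=\infty$.

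Applying this on a finite net of the sphere gives numbers $\kappa_d$ such that, with probability tending to one,
$$(1-\delta)\kappa_d\|z\|\le\|Gz\|_{p'}\le\kappa_d\|z\|\qquad\text{for all }z.$$
By duality, $\|G^\top w\|\le\kappa_d\|w\|_p$. By the minimax theorem, $\gamma_p=\min_c\|G\sum_ic_iz_i\|_{p'}\ge(1-\delta)\kappa_d\gamma$. These two inequalities give the claim. ∎

### A.2 Proof of Lemma 2.3

Consider the functions $\xi\mapsto\langle v,\xi\rangle\langle\mu,\xi\rangle/\sqrt{\xi^\top V\xi}$ with $\|v\|\le1$ and $(\mu,V)\in\mathcal D_1$. They have envelope $\|\xi\|$, whose $L^2$ norm is $\sqrt n$.

Whether $(\xi,x)$ lies below the graph is determined by the signs of the four polynomials
$$x,\qquad \langle v,\xi\rangle\langle\mu,\xi\rangle,\qquad \xi^\top V\xi,\qquad x^2\xi^\top V\xi-\langle v,\xi\rangle^2\langle\mu,\xi\rangle^2.$$
A class defined by boundedly many polynomial inequalities of bounded degree in $k$ parameters has VC dimension $O(k)$ (Goldberg & Jerrum, 1995). Here $k=O(n^2)$.

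For a class with subgraph VC dimension $O(k)$ and envelope $H$, the expected uniform deviation of the mean of $d$ samples is $O(\|H\|_{L^2}\sqrt{k/d})$ (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). For our class this deviation is $\operatorname{err}(G)$. ∎

*Random rotations.* Put $A=(G^\top G/d)^{-1/2}$. Then $GA/\sqrt d$ is a uniformly random isometric embedding, and $F_{GA}(\mu,V)=AF_G(A\mu,AVA)$. We have $A\to I$ in probability, and $F$ is uniformly continuous on $\mathcal D_1\cap\{\frac12\le\operatorname{tr}V\le2\}$. So $\operatorname{err}(GA)\to0$ in probability. The factor $\sqrt d$ only rescales $w$ and $\eta$.

### A.3 Proof of Proposition 2.4

Rescaling the data is equivalent to rescaling $w$ and $\eta$, so assume $R=1$. On $\mathcal D_\alpha$ we have $\|F_G-F\|\le\alpha\operatorname{err}(G)\le1$, and (1) gives the bound on a single step.

Choose a multiple $T$ of $m$ with $T\ge4m^2/(\varepsilon(1-\beta_1))$. Let $t$ be a multiple of $T$, and evaluate $h_j,g,\Sigma,f$ at $u_t$. We must show that
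$$\frac{\sqrt m}T\sum_{s=t}^{t+T-1}\frac{\eta_s}{\eta_t}F_G(\mu_s,V_s)$$
is within $\varepsilon$ of $f$ for large $t$. We make four replacements, each costing at most $\varepsilon/4$.

*Step 1: replace $F_G$ by $F$.* The cost is at most $\sqrt m\,\alpha\operatorname{err}(G)\le\varepsilon/4$.

*Step 2: freeze the weights and the learning rate.* Extend the batch order to negative times by cyclic epochs, and define
$$\omega_{s,j}=(1-\beta_1)\sum_{\tau\ge0:\,j_{s-\tau}=j}\beta_1^\tau,\qquad \pi_{s,j}=(1-\beta_2)\sum_{\tau\ge0:\,j_{s-\tau}=j}\beta_2^\tau.$$
Both sum to one over $j$. Put $\bar\mu_s=\sum_j\omega_{s,j}h_j$ and $\bar V_s=\sum_j\pi_{s,j}h_jh_j^\top$. This pair lies in $\mathcal D_\alpha$, again by Jensen's inequality.

Match each visit to batch $j$ with the visit to batch $l$ in the preceding epoch, which is fewer than $2m$ steps earlier. This gives $\pi_{s,l}\ge\beta_2^{2m}\pi_{s,j}$, and so
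$$\beta_2^{2m}\le m\pi_{s,j}\le\beta_2^{-2m}.\tag{4}$$
Since $\operatorname{tr}\Sigma\ge\|g\|^2/m\ge\gamma^2/m$, it follows that $\gamma^2/(2m^2)\le\operatorname{tr}\bar V_s\le1$.

For $t\le s<t+T$ and $0\le\tau\le s$,
$$\|u_{s-\tau}-u_t\|\le\Delta_{t,\tau}:=d(\alpha+1)\sum_{t'=\max\{0,t-\tau\}}^{t+T}\eta_{t'}.$$
Let $Z=\frac1b\sum_i|\ell'(\langle u_t,z_i\rangle)|$. Since $\ln|\ell'|$ is $1$-Lipschitz, $\|\phi_{s-\tau}/Z-h_{j_{s-\tau}}\|\le e^{\Delta_{t,\tau}}-1$. Therefore $\|\mu_s/Z-\bar\mu_s\|$ and $\|V_s/Z^2-\bar V_s\|$ are both at most
$$\beta_2^t+\sum_{\tau\ge0}\beta_2^\tau\big(e^{2\Delta_{t,\tau}}-1\big).\tag{5}$$
For fixed $\tau$, $\Delta_{t,\tau}\to0$ as $t\to\infty$. Also $\Delta_{t,\tau}\le d(\alpha+1)\sum_{t'\le\tau+T}\eta_{t'}=o(\tau)$, uniformly in $t$. By dominated convergence, (5) tends to zero.

The map $F$ is uniformly continuous on the compact set $\mathcal D_\alpha\cap\{\gamma^2/(4m^2)\le\operatorname{tr}V\le2\}$, and $\eta_s/\eta_t\to1$. So for $t\ge t_0$, replacing each summand by $F(\bar\mu_s,\bar V_s)$ costs at most $\varepsilon/4$. The bound (5) is independent of $w_0$ and of the order, and it is increasing in $\eta$. This gives the stated uniformity of $t_0$.

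*Step 3: equalize the second moment.* Each $(h_j,\Sigma)$ lies in $\mathcal D_1$, and hence so does $(\bar\mu_s,\Sigma)$. By (4),
$$\|F(\bar\mu_s,\bar V_s)-\sqrt mF(\bar\mu_s,\Sigma)\|\le\sqrt m(\beta_2^{-m}-1)\le2m^{3/2}(1-\beta_2).$$
The cost is at most $2m^2(1-\beta_2)\le\varepsilon/4$.

*Step 4: average the momentum.* We are left with $\sum_j\big(\frac mT\sum_s\omega_{s,j}\big)F(h_j,\Sigma)$. Summing the identity
$$(1-\beta_1)(\omega_{s,j}-\mathbf 1\{j_s=j\})=\beta_1(\omega_{s-1,j}-\omega_{s,j})$$
over $s$ gives $|\sum_s\omega_{s,j}-T/m|\le1/(1-\beta_1)$. Replacing all $m$ coefficients by one therefore costs at most $m^2/(T(1-\beta_1))\le\varepsilon/4$, and the result is $f$. ∎

### A.4 Proof of Lemma 2.5

Work in an eigenbasis of $\Sigma$. In this proof $\xi_j$ denotes the $j$-th coordinate of $\xi$, and $\kappa=\mathbb E|\xi_1|=\sqrt{2/\pi}$.

Insert $x^{-1/2}=\int_0^\infty e^{-sx}(\pi s)^{-1/2}ds$ and integrate over $\xi$. This gives (2), and in particular
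$$p_j=\int\frac{\nu(ds)}{1+2s\lambda_j},\qquad p_*=\mathbb E(\xi^\top\Sigma\xi)^{-1/2}.$$
These are finite because $W(s):=\det(I+2s\Sigma)^{-1/2}=O(1/s)$.

(a) The ordering is immediate. By Cauchy–Schwarz, $p_1\ge\kappa^2/\mathbb E\sqrt{\xi^\top\Sigma\xi}\ge1/(2\sqrt{\operatorname{tr}\Sigma})$. Integration by parts gives
$$\sum_j(p_*-p_j)=\int\sum_j\frac{2s\lambda_j}{1+2s\lambda_j}\,\nu(ds)=-\frac2{\sqrt\pi}\int_0^\infty\sqrt s\,W'(s)\,ds=p_*.\tag{6}$$
The terms on the left are nonnegative and nonincreasing in $j$, so $p_*-p_2\le p_*/2$.

(b) Scale so that $\lambda_1=1$. Since $\frac{2s\lambda_j}{1+2s\lambda_j}\ge\lambda_j\frac{2s}{1+2s}$, identity (6) yields
$$p_1=\sum_{j\ge2}(p_*-p_j)\ge\theta^2(p_*-p_1).$$
Hence $L\le1+\theta^{-2}$, which settles the case $\theta\ge1/2$.

For any $\theta>0$, polar coordinates give $\mathbb E(\xi_1^2+\theta^2\xi_2^2)^{-1/2}=\kappa J$, where
$$J=\int_0^\infty\frac{dx}{\sqrt{(1+x^2)(1+\theta^2x^2)}}=2\int_0^{\theta^{-1/2}}\frac{dx}{\sqrt{(1+x^2)(1+\theta^2x^2)}}.$$
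The second equality uses the substitution $x\mapsto1/(\theta x)$. On the shorter range $1\le1+\theta^2x^2\le1+\theta$. Also $2\operatorname{arsinh}(\theta^{-1/2})$ lies between $\ln(4/\theta)$ and $\ln(2+4/\theta)$. Therefore
$$\frac{\ln(4/\theta)}{\sqrt{1+\theta}}\le J\le\ln(2+4/\theta).\tag{7}$$

Now $\xi^\top\Sigma\xi$ is a convex combination of the variables $\xi_1^2+\theta^2\xi_j^2$ with $j\ge2$, so convexity gives $p_*\le\kappa J$. Jensen's inequality conditional on $\xi_1$, followed by Cauchy–Schwarz, gives
$$p_1\ge\mathbb E\frac{\xi_1^2}{\sqrt{\xi_1^2+\theta^2}}\ge\mathbb E\frac{\xi_1^2}{|\xi_1|+\theta}\ge\frac{\kappa^2}{\kappa+\theta}.$$
For $\theta<1/2$ we conclude that
$$L\le\Big(1+\frac\theta\kappa\Big)\ln\frac5\theta\le\ln\frac1\theta+\ln5+\frac{\ln10}{2\kappa}<\ln\frac1\theta+5.$$

(c) For $n=2$, identity (6) reads $p_1+p_2=p_*$. With $\lambda_1=1$ we have $p_*=\kappa J$, $p_1\le\kappa$ and $\theta\le1$. By (7), $L\ge J\ge(1-\theta/2)\ln(4/\theta)\ge\ln(1/\theta)$. ∎

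## B Missing Proofs in Section 3

A *block* is the interval from $t$ to $t+T$, where $t\ge t_0$ is a multiple of $T$. All the examples use the following observation.

**Transfer.** Suppose $f$ satisfies finitely many strict homogeneous linear inequalities, each on a compact set of weights $c$. By continuity, all vectors within some $\varepsilon>0$ of $f$ satisfy them with uniform slack. Apply Lemma 2.3 and Proposition 2.4 with this $\varepsilon$. In the wide regime, $(u_{t+T}-u_t)/\bar\eta_t$ then satisfies each inequality, with uniform slack, whenever the weights at the start of the block lie in the corresponding set.

On a two-point dataset we may take $h_0=\zeta_0$ and $h_j=(r/K)\zeta_1$ for $j\ge1$, so $f$ depends only on $r$.

**Lemma B.1.** *On a two-point dataset, let $0<\bar r<K/9$, and suppose that $\langle\zeta_1,f\rangle>\langle\zeta_0,f\rangle>0$ for all $r\in[\bar r,3\bar r]$. In the wide regime, for every schedule there is $r_0>0$ such that $r(u_0)<r_0$ implies $\langle u_t,\zeta_1-\zeta_0\rangle>0$ for all large $t$. For small $\eta$, one can take $r_0=\bar r/e$.*

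*Proof.* The function $\ln r$ is $2$-Lipschitz in $u$. By the single-step bound, we can enlarge $t_0$ so that $\ln r$ changes by at most $1$ within any block. The first $t_0$ steps change it by at most some $C_0$ independent of $w_0$. Put $r_0=\bar re^{-C_0}$, so that $r(u_{t_0})<\bar r$. Decreasing $\eta$ with $t_0$ fixed allows $C_0=1$.

We show by induction that $r\le3\bar r$ at the start of each block. A block starting with $r<\bar r$ ends with $r<e\bar r$.

Suppose a block starts with $r\in[\bar r,3\bar r]$. Write $a_i=\langle u_t,\zeta_i\rangle$, and let $\delta_i$ be its increment over the block. Then $a_1>a_0$ because $r<K$, and $\delta_1>\delta_0>0$ by transfer. For both losses, $\psi=-\ln|\ell'|$ is increasing and convex. Hence
$$\psi(a_1+\delta_1)-\psi(a_1)\ge\psi(a_0+\delta_0)-\psi(a_0),$$
which says that $r$ does not increase over the block.

Thus $r(u_t)\le3e\bar r<K$ for all $t\ge t_0$, which gives the claim. ∎

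For $d\ge2$, the set $\{w_0:r(G^\top w_0)<r_0\}$ is open and almost surely nonempty, since $G\zeta_0$ and $G\zeta_1$ are linearly independent.

### B.1 Proof of Proposition 3.2

Take $\zeta_0=(1,0)$ and $\zeta_1=(1-2\sigma^2,\sigma)$ with $\sigma>0$ small. Then $\langle\zeta_0,\zeta_1\rangle-\|\zeta_1\|^2=\sigma^2-4\sigma^4>0$. Let $\bar r=K/10$, so that $y=r/K$ ranges over $[0.1,0.3]$. Put
$$A=\frac{Ky^2}{1+Ky^2},\qquad B=\frac{Ky}{1+Ky}.$$
On this range, $B-A$ is bounded below by a positive constant.

Let $\sigma\to0$ with $K$ fixed. Uniformly in $y$, the eigenvectors of $\Sigma=\zeta_0\zeta_0^\top+Ky^2\zeta_1\zeta_1^\top$ are $(1,A\sigma)+O(\sigma^2)$ and $(-A\sigma,1)+O(\sigma^2)$. Also $g/(1+Ky)=(1,B\sigma)+O(\sigma^2)$. Since $\det\Sigma=Ky^2\sigma^2$, the number $\theta$ has order $\sigma$. Lemma 2.5 then gives $\Lambda:=p_2/p_1=\ln(1/\sigma)+O(1)$. Therefore
$$\frac f{p_1(1+Ky)}=\big(1,\ (A+\Lambda(B-A))\sigma\big)+O(\Lambda\sigma^2).$$
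The first entry of this vector is positive. Its inner product with $\zeta_1-\zeta_0=(-2\sigma^2,\sigma)$ is $\sigma^2(A+\Lambda(B-A)-2+o(1))$, which is positive for small $\sigma$.

By Lemma B.1, $u_t$ eventually stays in the half-plane $\{u:\langle u,\zeta_1-\zeta_0\rangle\ge0\}$. The vector $\hat u=\zeta_1/\|\zeta_1\|$ makes a positive angle with this half-plane. ∎

### B.2 Proof of Theorem 3.3

The next lemma includes a term $Se_2$ that is needed in Appendix D.

**Lemma B.2.** *Let $K$ be sufficiently large, and use (3). Suppose that the vectors $h_j\in[0,\infty)^2$ satisfy*
$$g=\zeta_0+r\zeta_1+Se_2,\qquad \det\Sigma\ge\frac{q^2r^2}K,\qquad \|\Sigma-e_1e_1^\top\|\le\frac{9(1+r+S)^2}K,\tag{8}$$
*where $\ln K\le r\le2K$ and $S\ge0$.*

*(i) If $r\le27\ln K$ and $S\le r\ln^2K$, then $\langle\zeta_1,f\rangle>\langle\zeta_0,f\rangle>0$.*

*(ii) If $S\ge r\ln^2K$, then $f[2]>0$ and $qf[2]>f[1]$. In particular, $\langle\zeta_1-\zeta_0,f\rangle>0$.*

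*Proof.* The $h_j$ have nonnegative inner products, so $\operatorname{tr}\Sigma\le\|g\|^2$. Since $qr\ge1$, we get $\theta=\sqrt{\det\Sigma}/\lambda_1\ge1/(\sqrt K\|g\|^2)$. By Lemma 2.5(b),
$$L\le5+\ln(\sqrt K\|g\|^2).\tag{9}$$

(i) Here $\|g\|=O(\ln^3K)$ and $E:=\|\Sigma-e_1e_1^\top\|=O(\ln^6K/K)$. Weyl's inequality gives $|\lambda_1-1|\le E$ and $\lambda_2\le E$. So the top unit eigenvector $v$ satisfies $\|vv^\top-\Sigma\|\le E$, and hence $\|vv^\top-e_1e_1^\top\|\le2E$. By Lemma 2.5(c) and (9), the ratio $\Lambda=p_2/p_1$ obeys
$$\tfrac12\ln K-3\ln\ln K-O(1)\le\Lambda=O(\ln K).$$
Consequently
$$f/p_1=\Lambda g-(\Lambda-1)vv^\top g=\big(1+r/2,\ \Lambda(qr+S)\big)+o(1).$$
Thus $\langle\zeta_0,f\rangle>0$. Since $\zeta_1-\zeta_0=(-\frac12,q)$,
$$\frac{\langle\zeta_1-\zeta_0,f\rangle}{p_1}\ge rq^2\Big(\Lambda-\frac1{4q^2}\Big)-\frac12-o(1).$$
We have $rq^2\ge\frac12$ and $\frac1{4q^2}=\frac12\ln K-4\ln\ln K$. So the right side is at least $\frac12\ln\ln K-O(1)$, which is positive.

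(ii) Write $S=rx$ with $x\ge\ln^2K$. Then $\|g\|\le2S\le4Kx$, and (9) gives $L\le3\ln K+2\ln x$. Since $q\ge(2\ln K)^{-1/2}$, we have $qx>2L$ for all such $x$ once $K$ is large.

The off-diagonal entry of $\Sigma$ is nonnegative, so by (2) that of $P$ is nonpositive. All entries of $P$ are at most $Lp_1$ in absolute value, and the diagonal entries are at least $p_1$. Using $0<g[1]\le r$ and $g[2]\ge rx$, we get
$$f[1]\le Lp_1r,\qquad f[2]\ge p_1r(x-L)>0.$$
Hence $qf[2]-f[1]\ge p_1r(qx-2L)>0$. ∎

*Proof of Theorem 3.3.* The two-point dataset satisfies (8) with $S=0$. By Lemma B.2(i), Lemma B.1 applies with $\bar r=\ln K$. So $\langle u_t,\zeta_1-\zeta_0\rangle>0$ for all large $t$.

Any nonzero $u$ with $\langle u,\zeta_1-\zeta_0\rangle\ge0$ has $u[1]/2\le qu[2]$, and therefore
$$\cos(u,\zeta_1)=\frac{u[1]/2+qu[2]}{\|u\|\|\zeta_1\|}\le\frac{2q}{\|\zeta_1\|}<4q.\tag{10}$$
This proves the bound, because $\hat u=\zeta_1/\|\zeta_1\|$. The loss tends to zero by Theorem 4.2. ∎

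## C Missing Proofs in Section 4

### C.1 Proof of Lemma 4.1

We have $\langle\hat u,h_j\rangle\ge0$ and $\|g\|\ge\langle\hat u,g\rangle\ge\gamma$. If $\Sigma$ has rank one, then $f$ is a positive multiple of $g$ and the claim follows. Assume that the rank is at least two, so that $m\ge2$.

If $A$ is symmetric with spectrum in $[p,\Lambda p]$ and $p>0$, then $(A-pI)(\Lambda pI-A)\succeq0$. Expanding and applying AM–GM gives Kantorovich's inequality in the form
$$\langle x,Ax\rangle\ge\frac{2\sqrt\Lambda}{1+\Lambda}\|x\|\|Ax\|.\tag{11}$$
If $L\le L_m$, applying (11) to $P$ proves the lemma.

Suppose that $L>L_m$. Since $\rho_m\le3/5$, it suffices to prove $\langle g,Pg\rangle\ge\gamma\|Pg\|/\sqrt2$. By Lemma 2.5(b), $\theta\le e^{5-L}$. The function $xe^{-x}$ decreases for $x\ge1$, so
$$L\sqrt m\,\theta\le L_m\sqrt m\,e^{5-L_m}=\frac{L_me^{-4}}{1+\ln m}\le9e^{-4}<\frac14.\tag{12}$$
Let $v$ be a top unit eigenvector of $\Sigma$, and write $g=g_1v+g_\perp$ with $g_\perp\perp v$. The squared norms of the projections of the $h_j$ onto $v^\perp$ sum to $\theta^2\lambda_1$. By Cauchy–Schwarz, $\|g_\perp\|\le\theta\sqrt{m\lambda_1}$.

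*Case 1: $|g_1|\ge L\|g_\perp\|$.* Then
$$\|Pg\|^2\le p_1^2g_1^2+p_*^2\|g_\perp\|^2\le2p_1^2\|g\|^2.$$
Hence $\langle g,Pg\rangle\ge p_1\|g\|^2\ge\gamma\|Pg\|/\sqrt2$.

*Case 2: $|g_1|<L\|g_\perp\|$.* By (12), $|g_1|<\sqrt{\lambda_1}/4$. Since $\Sigma v=\lambda_1v$,
$$g_\perp=g-\frac{g_1}{\lambda_1}\Sigma v=\sum_j\Big(1-\frac{g_1\langle h_j,v\rangle}{\lambda_1}\Big)h_j.$$
As $|\langle h_j,v\rangle|\le\sqrt{\lambda_1}$, every coefficient is at least $3/4$. Taking the inner product with $\hat u$ gives $\|g_\perp\|\ge3\gamma/4$.

Put $Q=\langle g_\perp,Pg_\perp\rangle$. By Lemma 2.5(a), the restriction of $P$ to $v^\perp$ has condition number at most two. So (11) gives
$$Q\ge\tfrac{2\sqrt2}3\|g_\perp\|\|Pg_\perp\|\ge\tfrac\gamma{\sqrt2}\|Pg_\perp\|.$$
Also $Q\ge p_1\|g_\perp\|^2\ge p_1\gamma^2/4$. Therefore
$$\langle g,Pg\rangle^2=(p_1g_1^2+Q)^2\ge2p_1g_1^2Q+Q^2\ge\frac{\gamma^2}2\big(p_1^2g_1^2+\|Pg_\perp\|^2\big)=\frac{\gamma^2}2\|Pg\|^2.\qquad∎$$

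### C.2 Proof of Theorem 4.2

Rescale so that $R=1$, and put $\varepsilon=\delta\gamma/4$. By Lemma 2.3 and Markov's inequality, Proposition 2.4 applies with the stated probability.

Since $\operatorname{tr}\Sigma\le1$, Lemma 2.5(a) and the rank-one formula give $\|f\|\ge\|g\|/2\ge\gamma/2$. If $\|f'-f\|\le\varepsilon$, then Lemma 4.1 yields
$$\langle g,f'\rangle\ge(\rho_m-\delta/2)\gamma\|f\|,\qquad \gamma/4\le\|f'\|\le(1+\delta/2)\|f\|.$$
Let $t$ run over the starts of blocks. Put $\Delta_t=u_{t+T}-u_t$ and $\gamma'=(\rho_m-\delta)\gamma$. The preceding bounds show that
$$\langle g,\Delta_t\rangle\ge\gamma'\|\Delta_t\|,\qquad \|\Delta_t\|\to0,\qquad \sum_t\|\Delta_t\|=\infty.$$

Regard $\mathcal L$ as a function of $u$, and put $\mathcal G(u)=\frac1N\sum_i|\ell'(\langle u,z_i\rangle)|$, so that $\nabla\mathcal L=-\mathcal Gg$. We have $\ell''\le|\ell'|$, and $\ln|\ell'|$ is $1$-Lipschitz. Taylor's theorem gives
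$$\mathcal L(u_{t+T})\le\mathcal L(u_t)-\mathcal G(u_t)\Big(\gamma'-\tfrac12e^{\|\Delta_t\|}\|\Delta_t\|\Big)\|\Delta_t\|.\tag{13}$$
Hence $\mathcal L(u_t)$ is eventually decreasing, and $\sum_t\mathcal G(u_t)\|\Delta_t\|<\infty$. It follows that $\liminf\mathcal G(u_t)=0$, so all margins tend to infinity along a subsequence. By monotonicity, $\mathcal L(u_t)\to0$. Therefore all margins tend to infinity, and $\mathcal G(u_t)/\mathcal L(u_t)\to1$.

Now (13) gives $\ln\mathcal L(u_{t+T})\le\ln\mathcal L(u_t)-(\gamma'-o(1))\|\Delta_t\|$. Let $X_t\to\infty$ be the sum of $\|\Delta_{t'}\|$ over the blocks before $t$. Then
$$-\ln\mathcal L(u_t)\ge(\gamma'-o(1))X_t,\qquad \|u_t\|\le X_t+O(1).$$
Since $\ell(x)\ge e^{-x}/2$ for $x\ge0$, we eventually have $\min_i\langle u_t,z_i\rangle\ge-\ln\mathcal L(u_t)-\ln(2N)$. This proves both claims along the starts of blocks. Within a block $u_t$ moves by $o(1)$, so they hold along all $t$. ∎

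## D Missing Proofs in Section 5

### D.1 Proof of Theorem 5.1

**The data.** Take one copy of $\zeta_0$, $K$ copies of $\zeta_1$, and $M=(K+1)\lceil e^{5\ln^2K}\rceil$ copies of $\zeta_2=(0,1/q)$. Since $\langle\zeta_2,\zeta_1\rangle=1>\|\zeta_1\|^2$, we still have $\hat u=\zeta_1/\|\zeta_1\|$. In batching (a), each batch contains one of the first $K+1$ points and $M/(K+1)$ copies of $\zeta_2$.

Define the linear functionals
$$D(u)=\langle u,\zeta_1-\zeta_0\rangle,\qquad \Phi(u)=qu[2]-u[1]=2D(u)-qu[2].$$
Normalize the weight of $\zeta_0$ to one. Then $g=\zeta_0+r\zeta_1+Se_2$, where
$$r=Ke^{-D},\qquad S=\frac Mq\exp\big(-(1/q-2q)u[2]-2D\big).\tag{14}$$

We check (8) for $r\le2K$. In batching (b),
$$\Sigma=e_1e_1^\top+\frac{r^2}K\zeta_1\zeta_1^\top+\frac{S^2}Me_2e_2^\top,$$
and (8) is immediate. In batching (a), put $y=r/K\le2$ and $Y=S/(K+1)$. Then $h_0=(1,Y)$ and $h_j=(y/2,\,qy+Y)$ for $j\ge1$. Hence
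$$\det\Sigma=K\big(qy+Y(1-y/2)\big)^2\ge\frac{q^2r^2}K,\qquad \|\Sigma-e_1e_1^\top\|\le2Y+Y^2+K(y+Y)^2,$$
and (8) holds again.

As $S\to\infty$ with $r\le2K$, the weights concentrate on $\zeta_2$, where $f$ is a positive multiple of $e_2$. That vector also satisfies the strict inequalities of Lemma B.2(ii). So both parts of the lemma hold on compact sets of weights, and transfer applies.

Choose $\eta$ so small that $u$ moves by at most $1/4$ during the first $t_0$ steps and within any block. At time $t_0$ we then have $\Phi\ge-1$ and $r\le2K$.

**Entering the trap.** Suppose a block starts with $\Phi\ge-1$ and $\ln K\le r\le2K$. Then $D\le\ln K$, and
$$u[2]=(2D-\Phi)/q\le(2\ln K+1)/q.\tag{15}$$
Using $q^{-2}\le2\ln K$ in (14), we get
$$\ln S\ge5\ln^2K-2\ln K\,(2\ln K+1)-2\ln K=\ln^2K-4\ln K.$$
For large $K$, this implies $S\ge r\ln^2K$. By Lemma B.2(ii) and transfer, the block increases $\Phi$, increases $D$, and increases $u[2]$ by at least a fixed positive multiple of $\bar\eta_t$.

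The conditions $\Phi\ge-1$ and $r\le2K$ therefore persist. The sum of $\bar\eta_t$ over the blocks diverges, so (15) cannot hold forever. Hence some block starts with $r<\ln K$.

**Staying in the trap.** A block starting with $r<\ln K$ ends with $r<3\ln K$. A block starting with $r\in[\ln K,3\ln K]$ decreases $r$, by part (i) or (ii) of Lemma B.2 according to the value of $S$. So $r(u_t)\le9\ln K<K$ for all large $t$. Thus $D(u_t)>0$, and (10) applies.

Finally, $\ln N=(5+o(1))\ln^2K$ and $\sqrt8\cdot5^{1/4}<5$, which gives the bound in (b). ∎

### D.2 Proof of Theorem 5.2

Take $z_0=\zeta_0$ and $z_j=\zeta_1+\sigma e_{j+2}$ for $1\le j\le K$. For $\sigma>0$ these points are linearly independent. Put $y_j=\exp(-\langle u,z_j-z_0\rangle)$, so that we may take $h_0=z_0$ and $h_j=y_jz_j$. For a small $y_*\in(0,1/(3K))$ chosen below, consider the compact set
$$U=\Big\{y:\ y_*\le y_j\le\frac{27\ln K}K\ \text{ and }\ y_j\le9y_l\ \text{ for all }j,l\ge1\Big\}.$$
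We show that $f$ strictly relaxes any constraint of $U$ that is within a factor of three of being tight.

First let $\sigma=0$, so that the problem is planar. Put $r=\sum_jy_j$ and $A=\sum_jy_j^2$. On $U$ we have
$$r\le27\ln K,\qquad \frac{r^2}K\le A\le\frac{9r^2}K,\qquad \Sigma=e_1e_1^\top+A\zeta_1\zeta_1^\top.$$
In particular, (8) holds with $S=0$.

*Upper constraints.* If some $y_j\ge9\ln K/K$, then $r\ge\ln K$. Lemma B.2(i) gives $\langle z_j-z_0,f\rangle>0$.

*Lower constraints.* If some $y_j\le3y_*$, then $r\le27Ky_*$. At $r=0$, the vector $f$ is a positive multiple of $e_1$. So $\langle z_j-z_0,f\rangle<0$ once $y_*$ is small enough, and we fix such a $y_*$.

Both inequalities persist for small $\sigma>0$, by compactness.

*Ratio constraints.* For any $\sigma\ge0$, let $R_s=(I+2s\Sigma)^{-1}$. The identity $R_sg=g-2s\Sigma R_sg$ and (2) give
$$f=\sum_j\chi_jh_j,\qquad \chi_j=\int\big(1-2s\langle h_j,R_sg\rangle\big)\nu(ds).$$
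If $H$ has rows $h_j$, the integrand is the $j$-th entry of $(I+2sHH^\top)^{-1}\mathbf 1$, so it is bounded by $\sqrt m$. The eigenvalue $\lambda_2$ is bounded below for $y\in U$ and small $\sigma$. By dominated convergence, $\chi_j$ is continuous in $(y,\sigma)$.

At $\sigma=0$ we have $\chi_j=p_*-y_jB$ for $j\ge1$, where $B=\int2s\langle\zeta_1,R_sg\rangle\nu(ds)$. Hence
$$f[2]=q(rp_*-AB).$$
On the other hand, if $v$ is the top unit eigenvector of $\Sigma$,
$$f[2]=p_2qr-(p_2-p_1)v[2]\langle v,g\rangle.$$
Let $K\to\infty$. The following estimates are uniform on $U$ and do not depend on $y_*$. Since $A=o(1)$ and the off-diagonal entry of $\Sigma$ is $Aq/2$, we have $|v[2]|=O(Aq)$. Also $|\langle v,g\rangle|\le1+r$ and $A(1+r)/r=o(1)$. By Lemma 2.5(c), $L\to\infty$ and $p_2=(1-o(1))p_*$. Together these give $f[2]=(1+o(1))qrp_*$.

Comparing the two expressions gives $A|B|=o(rp_*)$. Since $y_j\le9r/K\le9A/r$, we obtain $\chi_j=(1+o(1))p_*$ for all $j\ge1$. So for large $K$, and then small $\sigma>0$, we have $0<\chi_l<2\chi_j$ on $U$ for all $j,l\ge1$. Whenever $y_j\ge3y_l$, it follows that
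$$\langle z_j-z_l,f\rangle=\sigma^2(\chi_jy_j-\chi_ly_l)>0.$$

*Conclusion.* Fix such a $\sigma$. All three families of inequalities are strict and hold on compact sets, so they persist on an open neighborhood of the dataset. Take any dataset in this neighborhood and apply transfer.

The quantities $\ln y_j$ and $\ln(y_j/y_l)$ are linear in $u$. Choose $\eta$ so small that each of them changes by at most $1$ during the first $t_0$ steps and within any block. Start from the set where $1/K<y_j<2/K$ for all $j$, which is open, and nonempty by linear independence. Then $y\in U$ at time $t_0$.

A constraint that is slack by more than a factor of three cannot be violated in one block, and every other constraint is relaxed by the block. Hence $y\in U$ at the start of every block. In particular, $y_1<1$ for all $t\ge t_0$, that is, $\langle u_t,z_1-z_0\rangle>0$.

The last inequality in (10) is strict, and $\hat u$ depends continuously on the data. So if $\sigma$ and the neighborhood are small enough, $\cos(u_t,\hat u)\le4q$ for all $t\ge t_0$. ∎
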